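# Shortest Conformal Intervals without Data Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a single sample can both position a short prediction interval and calibrate it. Call an interval rule *exact* if, for every density, its coverage has the Beta law of split conformal prediction with all $n$ observations used for calibration. We characterize all exact rules, randomized or not, by a count condition and a leave-one-out pairing identity. We then introduce Conformal Interquantile Peeling (CIP), an exact rule that runs in $O(n\log n)$ time. For every unimodal density, no interval of the same length covers more than $O(\sqrt{\log n/n})$ additional probability, which is minimax optimal up to the logarithm. A second mode changes the answer. Any interval method that calibrates as precisely as $n-n_0$ observations must, on some bimodal density, waste coverage of order $n_0^{-1/2}$, and setting aside $n_0$ observations attains this rate. Data splitting is therefore unnecessary with one mode and rate-optimal with two.

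## 1 Introduction

Conformal prediction turns a fitted model into prediction intervals whose coverage is known in finite samples. In its split form, one part of the data decides the shape and position of the interval, and another decides its size. The realized coverage then has a Beta law that does not depend on the data distribution (Wilks 1941; Vovk 2012).

Position matters when the response is skewed. Conformalized quantile regression (Romano, Patterson, and Candès 2019) fixes the two tail levels in advance, whereas conformal histogram regression (Sesia and Romano 2021) searches for the shortest interval. Guo, Luo, and Zhou (2026) accelerate this search with CIR, which greedily joins adjacent interquantile intervals and uses held-out data to decide how many to keep. Their analysis assumes unimodality. It concludes that the calibrated count approaches the count one would use if no search had taken place.

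This raises two questions. Can the search be organized so that the uncorrected count is right in finite samples, with no held-out data? And is unimodality merely convenient, or does it decide what is possible? Taking the shortest run of sample interquantile intervals does not work, since short runs tend to be those that cover too little.

We answer both questions.

1. **All exact rules** (Theorem 4.1). An interval has the full-sample Beta law if and only if it contains the right number of observations and satisfies a pairing identity.
2. **One mode** (Theorem 4.3). Running the greedy search from the outside in, and deciding before each new observation is seen, gives an exact rule that is nearly shortest for every unimodal density. It needs no smoothness assumption and no bandwidth.
3. **Two modes** (Theorem 4.5). No interval method improves on the order of the trade-off achieved by data splitting. This lower bound assumes only a bound on the mean squared coverage error.

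Section 2 reviews earlier work, and Section 3 describes the setting and the method. Section 4 contains the theorems and Section 5 gives examples. Section 6 concludes, and the longer proofs are in the appendix.

## 2 Related Work

Wilks (1941) obtained the Beta law for intervals between fixed order statistics. Tukey (1947), Fraser (1951) and Kemperman (1956) extended it to sequentially chosen blocks, and the exactness of CIP is an instance of their principle. In the converse direction, Robbins (1944) showed under regularity conditions that one-sided distribution-free limits must be order statistics. Fraser and Guttman (1956) expressed distribution-freeness through one unbiasedness equation for each moment. Theorem 4.1 solves these equations for two-sided intervals with Wilks's law. We know of no earlier structural description of this class.

Existing shortest tolerance regions either have asymptotic validity (Di Bucchianico, Einmahl, and Mushkudiani 2001) or are enlarged to pay for selection (Frey 2010). Gao et al. (2025) obtain distribution-free length optimality by splitting, and we use their criterion of slack in probability. Das et al. (2026) optimize the split ratio. Theorem 4.5 instead compares splitting with all interval methods.

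Full conformal prediction, the jackknife+ (Barber et al. 2021) and the tournament correction (Bhattacharyya, Zhang, and Barber 2026) avoid splitting and give marginal guarantees. The first two have no assumption-free guarantee on realized coverage (Bian and Barber 2023), although stability restores an approximate one (Liang and Barber 2025).

We borrow three tools. The index in CIP adapts the RAW-UCB algorithm for rotting bandits (Seznec et al. 2020). The reduction to rank-based rules by Ramsey's theorem follows Moran, Snir, and Manber (1985) and Alon et al. (2019). The weighted risk inequality in Appendix A.3 is in the spirit of the van Trees inequality (Gill and Levit 1995).

## 3 Proposed Method

### 3.1 Problem Setup

Let $Y_1,\dots,Y_n$ be i.i.d. from a law $P$ with density $f$ and distribution function $F$. Covariates are added in Section 3.3. Write $s=(s_1<\dots<s_n)$ for the sorted sample, with $s_0=-\infty$ and $s_{n+1}=\infty$. The sample interquantile intervals $(s_{i-1},s_i)$ are called *cells*.

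An *interval rule* is a measurable, possibly randomized map $s\mapsto C(s)=[L(s),U(s)]$, where infinite endpoints are allowed. Any dependence on the order of the observations can be absorbed into the randomization. The realized coverage is $V=P(C)$, and its target is $\tau=1-\alpha$ with $\alpha\in(0,1/2)$.

Fix $1\le k\le n$ and put $r=n+1-k$. A rule is **$k$-exact** if
$$V\sim\mathrm{Beta}(k,r)\qquad\text{for every density } f .$$
This is the coverage law of a fixed run $[s_j,s_{j+k}]$ of $k$ cells. The usual choice is $k=\lceil\tau(n+1)\rceil$.

We measure excess length by the **wasted coverage**
$$W_P(C)=\sup\{P(I): I\text{ an interval},\ |I|\le |C|\}-P(C).$$
Thus $C$ is shorter than every interval whose coverage exceeds $V+W_P(C)$.

A density is *unimodal* if every set $\{f>c\}$ is an interval. It is *bimodal* if it is a mixture of two unimodal densities with disjoint supports.

### 3.2 Conformal Interquantile Peeling (CIP)

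CIP starts from the whole line and discards $r$ cells, one at a time, from either end. It prefers the end where cells appear to be wider. It never looks at the cell it is about to discard. Instead, it computes an optimistic estimate of that cell's width from the cells already discarded.

> **Algorithm 1: Conformal Interquantile Peeling**
>
> **Input:** sorted sample $s$, count $k$, confidence parameter $\delta\in(0,1)$.
>
> 1. Set $\Lambda=\log((n+2)^2/\delta)$. Let $\mathcal H$ be the set of powers of two exceeding $2\Lambda$. Set $i=j=0$.
> 2. With $\min\emptyset=\infty$, compute
> $$D_{\rm left}=\min_{h\in\mathcal H,\ h<i}\frac{s_i-s_{i-h}}{h-\sqrt{2\Lambda h}},\qquad D_{\rm right}=\min_{h\in\mathcal H,\ h<j}\frac{s_{n+1-j+h}-s_{n+1-j}}{h-\sqrt{2\Lambda h}} .$$
> 3. Increase $i$ by one if $D_{\rm left}>D_{\rm right}$, and $j$ by one if $D_{\rm left}<D_{\rm right}$. In a tie, increase the smaller counter, or $i$ if they are equal.
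> 4. Repeat Steps 2 and 3 until $i+j=r$.
>
> **Output:** $C=[s_i,s_{n+1-j}]$.

After sorting, the cost is $O(r\log r)$.

### 3.3 Conditional Interquantile Peeling

For regression data $(X_i,Y_i)$, fix a partition of the feature space, as in Lei and Wasserman (2014). In a bin with $N$ observations, run Algorithm 1 on the responses with $k=\lceil\tau(N+1)\rceil$, returning $\mathbb R$ if $k=N+1$. Let $C(x)$ be the interval of the bin containing $x$. Every observation is used both to position and to calibrate its interval.

## 4 Theoretical Results

We first describe all exact rules. For $z=(z_1<\dots<z_{n+1})$, let $z^{-i}$ be $z$ with $z_i$ removed. "Almost every" refers to Lebesgue measure.

**Theorem 4.1 (Characterization).** *An interval rule is $k$-exact if and only if both conditions below hold.*

**(Count)** *For almost every $s$, with probability one, $(L,U)$ contains at most $k-1$ observations and $[L,U]$ contains at least $k$.*

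**(Pairing)** *For almost every $z$ and every $l=1,\dots,r$,*
$$\mathbb P\big[z_l<L(z^{-l})\big]+\mathbb P\big[z_{l+k}>U(z^{-(l+k)})\big]=1,\tag{1}$$
*where the probabilities are over the randomization of the rule.*

Given (Count), marginal coverage $k/(n+1)$ only requires the $r$ left-hand sides of (1) to sum to $r$. The theorem says that the entire Beta law holds precisely when each of them equals one.

*Proof of sufficiency.* The intervals allowed by (Count) form a path from $(-\infty,s_k]$ to $[s_r,\infty)$. For $l=1,\dots,r$ in turn, the left end moves from $s_{l-1}$ to $s_l$, and then the right end moves from $s_{l+k-1}$ to $s_{l+k}$. Integrating along this path up to $[L,U]$ gives, for each integer $q\ge0$,
$$\begin{aligned}\frac{V^{q+1}-F(s_k)^{q+1}}{q+1}=\sum_{l=1}^r\Big\{&\int_{s_{l+k-1}}^{s_{l+k}}\mathbf 1\{U\ge u\}\,(F(u)-F(s_l))^q\,dF(u)\\&-\int_{s_{l-1}}^{s_l}\mathbf 1\{L>t\}\,(F(s_{l+k-1})-F(t))^q\,dF(t)\Big\}.\end{aligned}$$
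Define
$$A_l(z)=\mathbb P[U(z^{-(l+k)})\ge z_{l+k}],\qquad B_l(z)=\mathbb P[L(z^{-l})>z_l].$$
Regard the integration variable as an extra observation. It has rank $l+k$ in the first integral and rank $l$ in the second. If $Z$ is a sorted sample of size $n+1$, taking expectations yields
$$\mathbb E V^{q+1}-\mathbb E F(s_k)^{q+1}=\frac{q+1}{n+1}\sum_{l=1}^r\mathbb E\Big[(A_l-B_l)(Z)\,\big(F(Z_{l+k})-F(Z_l)\big)^q\Big].\tag{2}$$
Condition (1) says that $A_l=B_l$. Hence $V$ has the same moments as $F(s_k)\sim\mathrm{Beta}(k,r)$. ∎

Necessity is proved in Appendix A.2.

**Corollary 4.2 (Finite-sample).** *CIP is $k$-exact. Moreover, $\mathbb P[Y_{n+1}\in C]=k/(n+1)$ whenever $Y_1,\dots,Y_{n+1}$ are exchangeable and almost surely distinct.*

*Proof.* The output is a run of $k$ cells, so (Count) holds. The samples $z^{-l}$ and $z^{-(l+k)}$ share their $l-1$ smallest and $r-l$ largest points. The two runs of the algorithm therefore agree up to and including the first decision to set $i=l$ or $j=r-l+1$. Such a decision occurs within $r$ steps.

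In the first case both runs end with $i\ge l$, and the two terms in (1) are $1$ and $0$. In the second case both end with $i<l$, and the terms are $0$ and $1$. Thus (1) holds for every $z$. Exactly $r$ of the $n+1$ points are missed when left out, which gives the last claim. ∎

Next we show that this exactness costs almost nothing in length when there is one mode.

**Theorem 4.3 (One mode).** *Let $f$ be any unimodal density, and suppose that $\varepsilon:=50\Lambda/n\le1$. Let $C$ be the output of CIP and $\lambda=\inf_C f$. With probability at least $1-\delta$,*
$$P\{y\notin C:(1-t)f(y)>\lambda\}\le\varepsilon/t^2\qquad\text{for all }t\in(0,1).\tag{3}$$
*On this event:*

- **(a)** $W_P(C)\le2\sqrt{(1-V)\,\varepsilon}$.
- **(b)** *If $P\{y\notin C:\lambda<f(y)\le\lambda/(1-t)\}\le Kt^\gamma$ for all $t\in(0,1)$, then $W_P(C)\le2\sqrt{K+1}\,\varepsilon^{(\gamma+1)/(\gamma+2)}$.*
- **(c)** *$C$ is exactly a highest-density interval of a unimodal density $\tilde f$ with $1-\int\sqrt{f\tilde f}\le\varepsilon\log(e/\varepsilon)$.*

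Part (b) shows adaptation to a margin condition of the kind used by Polonik (1995). Part (c) is a guarantee for each individual density, in the spirit of Donoho and Liu (1991). For $\delta=1/n$, it says that the output is optimal for a unimodal law that no test can distinguish from $P$ with $o(n/\log^2n)$ observations.

*Proof.* The probabilities of the cells are independent standard exponential variables divided by their sum $\Gamma$. A sum of $h$ such variables falls below $h-\sqrt{2\Lambda h}$, or above $h+\sqrt{2\Lambda h}+\Lambda$, with probability at most $e^{-\Lambda}$ each (Laurent and Massart 2000, Lemma 1). By a union bound, with probability at least $1-\delta$, every run $J$ of $h$ cells satisfies
$$h-\sqrt{2\Lambda h}\le\Gamma P(J)\le h+\sqrt{2\Lambda h}+\Lambda .\tag{4}$$
Assume (4). Taking $J=\mathbb R$ gives $\Gamma\ge0.8n$.

If $f$ exceeded $\lambda$ somewhere on each side of $C$, unimodality would give $\inf_Cf>\lambda$. So $f\le\lambda$ on one side, say on $(U,\infty)$; the other case is symmetric. Every run used in $D_{\rm right}$ lies to the right of $U$. By (4), $\lambda\Gamma D_{\rm right}\ge1$ at every step at which $D_{\rm right}$ is finite.

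Whenever $i$ was increased we had $D_{\rm left}\ge D_{\rm right}$. Therefore
$$\lambda\Gamma(s_i-s_{i-h})\ge h-\sqrt{2\Lambda h}\qquad\text{if }s_i<L,\ h\in\mathcal H,\ h<i.\tag{5}$$

The set $E_t$ in (3) is an interval to the left of $L$. Suppose it contains $h+1$ observations for some $h\in\mathcal H$. Applying (4) and (5) to the run between them gives
$$(1-t)\big(h+\sqrt{2\Lambda h}+\Lambda\big)\ge h-\sqrt{2\Lambda h}.$$
Since $h>2\Lambda$, this implies $th\le\frac52\sqrt{2\Lambda h}$, that is, $h\le12.5\Lambda/t^2$.

The set $\mathcal H$ has an element in $(12.5\Lambda/t^2,\,25\Lambda/t^2]$. Hence $E_t$ contains at most $25\Lambda/t^2$ observations and lies in a run of at most $26\Lambda/t^2$ cells. By (4), $P(E_t)\le35\Lambda/(\Gamma t^2)\le\varepsilon/t^2$. This proves (3).

Put $\phi(y)=(1-\lambda/f(y))_+$ when $y\notin C$ and $f(y)>0$, and $\phi(y)=0$ otherwise. Then $E_t=\{\phi>t\}$. Let $p=P\{\phi>0\}$. If $|I|\le|C|$, then
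$$P(I\setminus C)\le\lambda|I\setminus C|+\int\phi\,dP,\qquad P(C\setminus I)\ge\lambda|I\setminus C|,$$
where $\lambda=0$ if $C$ is unbounded. Consequently
$$W_P(C)\le\int\phi\,dP\le\int_0^\infty\min(p,\varepsilon/t^2)\,dt=2\sqrt{p\varepsilon}.$$
Part (a) follows from $p\le1-V$. For (b), use $p\le Kt^\gamma+\varepsilon/t^2$ with $t=\varepsilon^{1/(\gamma+2)}$.

For (c), let $g=(1-\phi)f$, which equals $f$ on $C$ and $\min(f,\lambda)$ elsewhere. The set $\{g>c\}$ equals $\{f>c\}$ for $c<\lambda$, and $\{f>c\}\cap C$ for $c\ge\lambda$. So $\tilde f=g/\int g$ is unimodal and has $C$ as a highest-density interval. The quantity $1-(\int\sqrt{f\tilde f})^2$ is the squared $L^2$ distance from $\sqrt f$ to the line spanned by $\sqrt g$. Hence
$$1-\int\sqrt{f\tilde f}\le\int(\sqrt f-\sqrt g)^2\le\int\phi^2\,dP\le\int_0^12t\min(1,\varepsilon/t^2)\,dt=\varepsilon\log(e/\varepsilon).\qquad∎$$

The rate in (a) is optimal up to the logarithm, even among rules that are not exact. Consider the densities $1\pm(2y-1)/(4\sqrt n)$ on $[0,1]$. Their $n$-fold products are at total variation distance bounded away from one. A subinterval of length $\ell$ has wastes summing to $\ell(1-\ell)/(2\sqrt n)$ under the two laws. So any rule with $V\to\tau$ in probability wastes order $n^{-1/2}$ under one of them, with probability bounded away from zero.

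For regression we use the following assumptions.

1. **(Design)** The data are i.i.d., and $X$ has a density on $[0,1]^d$ bounded above and away from zero.
2. **(Smoothness in $x$)** The conditional laws satisfy $\chi^2(P_{x'}\|P_x)\le K\|x-x'\|^{2\beta}$ for some $\beta\in(0,1]$.
3. **(Unimodality)** Every $P_x$ has a unimodal density.

**Corollary 4.4 (Conditional).** *For i.i.d. data with conditional densities, the method of Section 3.3 has coverage at least $\tau$ in every bin. Given a bin count $N\ge k$, its realized coverage in that bin is $\mathrm{Beta}(k,N+1-k)$.*

*Under Assumptions 1–3, use cubes of side $h\asymp n^{-1/(2\beta+d)}$ and $\delta=n^{-2}$. Then for every $x$, with probability $1-O(1/n)$,*
$$|P_x(C(x))-\tau|+W_{P_x}(C(x))=O\big(n^{-\beta/(2\beta+d)}\sqrt{\log n}\big).$$

*Proof.* Given $N$, the responses in a bin are i.i.d. from the law $Q$ of $Y$ in that bin, so Corollary 4.2 gives the first two claims.

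With probability $1-O(1/n)$, the bin of $x$ has $N\asymp nh^d$. If its responses were drawn from $P_x$, Theorem 4.3(a) and the sub-Gaussian tails of the Beta law would give the bound outside an event $\mathcal B$ of probability $O(n^{-2})$. By convexity, $\chi^2(Q\|P_x)=O(h^{2\beta})=O(1/N)$. Cauchy–Schwarz then gives
$$Q^N(\mathcal B)\le\big[(1+\chi^2(Q\|P_x))^N\,P_x^N(\mathcal B)\big]^{1/2}=O(1/n).\qquad∎$$

Finally we drop unimodality. To compare arbitrary methods, say that a rule **spends at most $n_0$ observations** under $P$ if
$$\mathbb E_P(V-\tau)^2\le\frac{\tau\alpha}{n-n_0}.\tag{6}$$
Calibrating on $n'$ observations gives mean squared error at most $\tau\alpha/n'+1/n'^2$. So CIP spends at most $1/(\tau\alpha)$ observations, all due to rounding. Setting aside $n_0$ observations spends at most $n_0+1/(\tau\alpha)$.

**Theorem 4.5 (Two modes).**

- **(a)** *There is $c=c(\alpha)>0$ with the following property. Let $1\le n_0\le cn$, and let an interval rule satisfy (6) for every bimodal $P$. Then for some bimodal $P$,*
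$$\mathbb P\big[W_P(C)\ge c/\sqrt{n_0}\,\big]\ge c .$$
- **(b)** *For every $\eta>0$ there is $K=K(\alpha,\eta)$ with the following property. For $1\le n_0\le n/2$, a split conformal rule that sets aside $n_0$ observations has $W_P(C)\le K/\sqrt{n_0}$ with probability at least $1-\eta$, for every density.*

The proof is in Appendix A.3.

**Remark.** Suppose the waste is to be $O(\sqrt{\log n/n})$ with high probability. With one mode, it is enough to spend $O(1)$ observations. With two modes, every method must spend order $n/\log n$. This includes full conformal and cross-validation methods whenever they return intervals, and it holds regardless of computing time.

## 5 Examples

**Smooth densities.** For Gaussian and exponential laws, the slope of $u\mapsto\log f(F^{-1}(u))$ is bounded away from zero on $(0,1/4)$ and on $(3/4,1)$. Once $V\ge3/4$, Theorem 4.3(b) therefore applies with $\gamma=1$ and an absolute constant $K$. With $\delta=1/n$, CIP wastes only $O((\log n/n)^{2/3})$.

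**An exact rule that inspects the covered points.** Let $k\ge2$. Move along the path in the proof of Theorem 4.1, entering each new segment only if the $k-1$ observations strictly inside its intervals have negative mean. These means are nondecreasing along the path. Both $A_l(z)$ and $B_l(z)$ therefore equal $\mathbf 1\{z_{l+1}+\dots+z_{l+k-1}<0\}$, and the rule is exact. Thus exact rules can depend on the points they cover, which peeling never does.

**A uniform law with a gap.** The hard densities in Theorem 4.5 involve many scales. For exact rules, Theorem 4.1 gives an elementary hard family. Fix $G\ge2$, and let $P_\theta$ be the law of $\xi+G\,\mathbf 1\{\xi>\theta\}$ with $\xi$ uniform on $[0,1]$. The oracle interval avoids the empty region $[1,G]$ for a fraction $2\alpha$ of the values of $\theta$. An exact rule can avoid it only about half as often.

**Proposition 5.1.** *Every $k$-exact rule satisfies*
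$$\int_0^1\mathbb P_\theta\big[[1,G]\subset C\big]\,d\theta\ge\frac k{n+1}.$$

Every fixed run $[s_j,s_{j+k}]$ attains equality. On this family, an exact rule is no better at avoiding the gap than a rule that does not search at all. The proof is in Appendix A.4.

## 6 Conclusion

We characterized the interval rules that keep the full-sample Beta law and constructed one that is nearly shortest for every unimodal density. We also showed that data splitting is rate-optimal once a second mode is allowed. Unimodality therefore determines whether an interval's position can be learned without giving up calibration precision.

The characterization and the lower bounds concern one response distribution, and the regression guarantee uses bins. The constants in Algorithm 1 are conservative, and we have not evaluated it empirically. We leave open whether the logarithm in Theorem 4.3(a) can be removed and what replaces the pairing identity for unions of intervals.

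## A Additional Theoretical Results

### A.1 A Telescoping Lemma

We identify finite subsets of $\mathbb R$ with increasing tuples. Fix $\rho\ge1$, and let $Z$ have at least $\rho$ points.

- For $0\le j\le\rho$, let $\partial_jZ$ consist of the $j$ smallest and $\rho-j$ largest points of $Z$.
- For $1\le l\le\rho$, let $\pi_lZ$ consist of the $l-1$ smallest and $\rho-l$ largest points of $Z$.

Given $m\ge0$ and bounded measurable functions $\psi_0,\dots,\psi_\rho$ on sets of size $\rho+m$, define
$$S\psi(Z)=\sum_{j=0}^\rho\ \sum_{E\subset Z\setminus\partial_jZ,\ |E|=m}\psi_j(\partial_jZ\cup E).$$

**Lemma A.1.** *Suppose that $S\psi(Z)=0$ for almost every $Z$ of each size $N\ge2\rho$. Then there are bounded measurable functions $\Theta_1,\dots,\Theta_\rho$ on sets of size $\rho-1$ such that*
$$\psi_j(T)=\Theta_j(\pi_jT)-\Theta_{j+1}(\pi_{j+1}T)\quad\text{a.e.},\qquad0\le j\le\rho,$$
*where the terms with $\The_0$ and $\Theta_{\rho+1}$ are zero.*

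*Proof.* We use induction on $m$. All identities hold almost everywhere.

*Step 1.* Take $a_1<\dots<a_\rho<E<b_\rho<\dots<b_1$ with $|E|=m$, and form the sum
$$\sum_{E'\subset E}(-1)^{m-|E'|}S\psi(a\cup E'\cup b).$$
The sets $\partial_j(a\cup E'\cup b)$ do not depend on $E'$. Inclusion–exclusion therefore cancels every term that omits a point of $E$, leaving
$$\sum_{j=0}^\rho\psi_j(a_{\le j}\cup E\cup b_{\le\rho-j})=0.\tag{7}$$

*Step 2.* Fix $1\le l\le\rho$ and the points $a_{<l}\cup E\cup b_{\le\rho-l}$. The remaining variables range over an open convex set. In (7), the sum over $j\ge l$ does not involve $b_{>\rho-l}$. It equals minus the sum over $j<l$, which does not involve $a_{\ge l}$. It is therefore a.e. constant on each box, and by connectedness on the whole convex set.

Call this constant $\Phi_l(a_{<l}\cup E\cup b_{\le\rho-l})$. The function $\Phi_l$ is bounded and measurable on sets of size $\rho+m-1$. With $\Phi_0=\Phi_{\rho+1}=0$,
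$$\psi_j(a_{\le j}\cup E\cup b_{\le\rho-j})=\Phi_j(a_{<j}\cup E\cup b_{\le\rho-j})-\Phi_{j+1}(a_{\le j}\cup E\cup b_{<\rho-j}).\tag{8}$$
For $m=0$ this proves the lemma.

*Step 3.* Let $m\ge1$, and substitute (8) into $S\psi(Z)$. Fix $l$, and write $\partial_lZ=\pi_lZ\cup\{u\}$ and $\partial_{l-1}Z=\pi_lZ\cup\{v\}$. The terms containing $\Phi_l$ are
$$\sum_{E\subset Z\setminus\partial_lZ}\Phi_l(\pi_lZ\cup E)-\sum_{E\subset Z\setminus\partial_{l-1}Z}\Phi_l(\pi_lZ\cup E),\qquad|E|=m.$$
Sets $E$ containing neither $u$ nor $v$ cancel. Add to both sums the sets containing both points. The difference becomes
$$\sum_{E'\subset Z\setminus\partial_{l-1}Z}\Phi_l(\partial_{l-1}Z\cup E')-\sum_{E'\subset Z\setminus\partial_lZ}\Phi_l(\partial_lZ\cup E'),\qquad|E'|=m-1.$$
Hence $S\psi=S\psi'$, where $\psi'_j=\Phi_{j+1}-\Phi_j$ is a family with parameter $m-1$.

By induction, $\psi'_j(T)=\Theta'_j(\pi_jT)-\Theta'_{j+1}(\pi_{j+1}T)$. Summing over $j<l$ gives $\Phi_l(T)=-\Theta'_l(\pi_lT)$. Substituting this into (8) proves the lemma with $\Theta=-\Theta'$. ∎

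### A.2 Proof of Necessity in Theorem 4.1

Assume that the rule is $k$-exact.

*Step 1: the count.* Suppose that, for a standard normal sample, $(L,U)$ contains at least $k$ observations with positive probability. Then there are rationals $t<u$ for which the following event has positive probability: $(t,u)\subset C$, and at most $r-1$ observations lie outside $(t,u)$.

Reweight the normal law so that $(t,u)$ has mass $1-\epsilon$. On this event the likelihood ratio is at least a constant times $\epsilon^{r-1}$. Thus $\mathbb P[V\ge1-\epsilon]\ge c\,\epsilon^{r-1}$ for small $\epsilon$. The Beta law gives $O(\epsilon^r)$, a contradiction.

Suppose instead that $[L,U]$ contains at most $k-1$ observations with positive probability. Then, with positive probability, $C$ lies in a fixed interval $(t,u)\ne\mathbb R$ that contains at most $k-1$ observations. Here $t$ and $u$ are rational or infinite. Giving that interval mass $\epsilon$ yields $\mathbb P[V\le\epsilon]\ge c\,\epsilon^{k-1}$, whereas the Beta law gives $O(\epsilon^k)$. This proves (Count).

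*Step 2: the moment equations.* Identity (2) now applies, and its left side vanishes. Take $\rho=r+1$ and $m=k-1$. Set $\psi_l=A_l-B_l$ for $1\le l\le r$, and $\psi_0=\psi_{r+1}=0$.

The factor $(F(Z_{l+k})-F(Z_l))^q$ is the probability that $q$ further observations fall between $Z_l$ and $Z_{l+k}$. This happens exactly when the original $n+1$ points include the $l$ smallest and $r+1-l$ largest of all $N=n+1+q$ points. Symmetrizing (2) therefore gives $\int S\psi\,dP^N=0$ for every density and every $N\ge n+1$.

A bounded symmetric function with zero mean under every such $P^N$ vanishes a.e. Indeed, take $P$ to be a mixture of uniform laws on $N$ intervals, and compare the coefficients of the product of the weights. This shows that the integral over every box is zero. Hence $S\psi=0$ a.e. for $N\ge n+1$, and for smaller $N$ the sum is empty.

Lemma A.1 and $\psi_0=\psi_{r+1}=0$ now give bounded functions $\Theta_l$ of $r$ points with $\Theta_1=\Theta_{r+1}=0$ and
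$$(A_l-B_l)(z)=\Theta_l(z_{<l},z_{\ge l+k})-\Theta_{l+1}(z_{\le l},z_{>l+k}).\tag{9}$$

*Step 3: positivity.* Fix $l$ and take points $a<x_1<\dots<x_h<b$, where $|a|=l-1$ and $|b|=r-l$. Put $z^{(i)}=(a,x_i,\dots,x_{i+k},b)$. For almost every such configuration,
$$A_l(z^{(i+1)})\le B_l(z^{(i)}).\tag{10}$$
To see this, note that both sides concern the sample $(a,x_{i+1},\dots,x_{i+k},b)$. By (Count), $U\ge x_{i+k+1}$ forces $L\ge x_{i+1}>x_i$.

Telescoping (10) gives $\sum_{i=1}^{h-k}(A_l-B_l)(z^{(i)})\le1$. By (9),
$$\sum_{i=1}^h(\Theta_l-\Theta_{l+1})(a,x_i,b)\le1+2k\max_j\|\Theta_j\|_\infty .$$
Let the $x_i$ be a sorted uniform sample from any bounded interval between $a$ and $b$. Take expectations, divide by $h$, and let $h\to\infty$. This shows that $\Theta_l\le\Theta_{l+1}$ a.e. Therefore
$$0=\Theta_1\le\Theta_2\le\dots\le\Theta_{r+1}=0.$$
By (9), $A_l=B_l$ a.e., which is (Pairing). ∎

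### A.3 Proof of Theorem 4.5

*Part (b).* The construction follows the idea of Gao et al. (2025). By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\eta/2$, all interval frequencies in the first $n_0$ observations are accurate to $\epsilon=K/(4\sqrt{n_0})$. We may assume that $\tau+2\epsilon\le1$, since otherwise the claim is trivial after enlarging $K$.

Let $I_0$ be a shortest interval with frequency at least $\tau+2\epsilon$. Then $P(I_0)\ge\tau+\epsilon$. By minimality and continuity of $F$, every interval no longer than $I_0$ has mass at most $\tau+3\epsilon$.

Calibrate the distance to the center of $I_0$ on the remaining observations. For large $K$, we have $|V-\tau|<\epsilon$ with probability at least $1-\eta/2$. Then $C\subset I_0$, and so $W_P(C)\le4\epsilon$.

*Part (a).* We build two-cluster laws on which the rule effectively sees only the cluster counts. Small waste forces it to switch quickly between excluding and including the smaller cluster. Inequality (6) limits the speed of that switch.

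*Step 1: reduction to counts.* For labels $a\in\mathbb N$, let $\sigma_a=2^{-a^2}$. Let $\mu_a$ be uniform on $[-\sigma_a,0]$ and $\nu_a$ uniform on $[2-\sigma_a,2]$. Any mixture of the $\mu_a$, or of the $\nu_a$, is unimodal. Within a cluster, finitely many draws with distinct labels appear in label order with probability tending to one as the smallest label grows.

Consider a sample with $M$ points in the right cluster. Splitting the cell that spans the gap leaves $n-M+1$ left cells and $M+1$ right cells. Place two test points in each cell, and assign $3n+4$ increasing labels to all the points from left to right. Draw each point independently from its $\mu_a$ or $\nu_a$. Record, for every $M=0,\dots,n$, the joint law of the coverage indicators of the test points.

This colors the $(3n+4)$-subsets of $\mathbb N$ by points of a compact set. Apply the infinite Ramsey theorem to successively finer partitions of that set and diagonalize. We obtain an infinite $H\subset\mathbb N$ on which these laws converge as the smallest label tends to infinity.

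In the limit, the two indicators in a cell agree. Indeed, if $q+1$ ordered test points are placed in that cell, an interval separates at most two consecutive pairs. Each pair has the same limiting probability of disagreement, which is therefore at most $2/q$ for every $q$.

Write $I_c$ for the limiting indicator of cell $c$ and $\mathbb E_M$ for the limiting expectation. Put
$$x=\sum_{c\text{ left}}(I_c-\tau),\qquad y=\sum_{c\text{ right}}(I_c-\tau).$$

Let $\mu$ be the average of the $\mu_a$ over the elements of $H$ with ranks $h+1,\dots,2h$. Let $\nu$ be the average of the $\nu_a$ over ranks $2h+1,\dots,3h$. The law $P_{p,h}=(1-p)\mu+p\nu$ is bimodal. As $h\to\infty$, the labels of $n+2$ draws are far apart in $H$ with probability tending to one, so they can be padded to a configuration as above. The limiting laws thus describe the coverage of one or two fresh points under $P_{p,h}$.

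*Step 2: the second moment.* We have
$$\mathbb E(V-\tau)^2=\mathbb E\big[(\mathbf 1\{Y\in C\}-\tau)(\mathbf 1\{Y'\in C\}-\tau)\big]$$
for fresh points $Y,Y'$. Condition on $N$ of the $n+2$ points lying in the right cluster, and sum over the $(n+1)(n+2)$ ordered choices of the test pair. Using $(I_c-\tau)^2=\tau\alpha+(1-2\tau)(I_c-\tau)$, the limiting contributions are as follows.

- Two left points, for $N\le n$: $\mathbb E_N[x^2+(1-2\tau)x]+\tau\alpha(n+1-N)$.
- One point from each cluster: $2\,\mathbb E_{N-1}[xy]$.
- Two right points, for $N\ge2$: $\mathbb E_{N-2}[y^2+(1-2\tau)y]+\tau\alpha(N-1)$.

Expectations with index outside $\{0,\dots,n\}$ are zero. Let $T_N$ be the sum of the three expectation terms. The remaining constants sum to at least $\tau\alpha n$. Write $b_{q,j}(p)=\binom qjp^j(1-p)^{q-j}$. For $n_0\le n/2$, letting $h\to\infty$ in (6) gives
$$\sum_Nb_{n+2,N}(p)\,T_N\le\tau\alpha\Big[\frac{(n+1)(n+2)}{n-n_0}-n\Big]\le3n_0 .\tag{11}$$

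*Step 3: a differential inequality.* Let $w\ge0$ be smooth, nonzero and compactly supported in $(0,1)$. Put $w_N=\int w\,b_{n+2,N}$ and $\Delta w_M=w_{M+1}-w_M$. Regrouping by $M$,
$$\sum_Nw_NT_N=\sum_{M=0}^n\mathbb E_M\Big[w_Mx^2+2w_{M+1}xy+w_{M+2}y^2+(1-2\tau)(w_Mx+w_{M+2}y)\Big].$$
Minimizing over $x$ shows that the bracket is at least
$$\Big(\Delta^2w_M-\frac{(\Delta w_M)^2}{w_M}\Big)y^2-|\Delta w_{M+1}|\,|y|-\frac{w_M}4 .$$
Integration by parts gives
$$\Delta w_M=\frac{\int w'b_{n+3,M+1}}{n+3}=\frac{\int p\,w'b_{n+2,M}}{M+1},\qquad\Delta^2w_M=\frac{\int w''b_{n+4,M+2}}{(n+3)(n+4)} .$$
Since $|y|\le M+1$, Cauchy–Schwarz gives
$$y^2(\Delta w_M)^2/w_M\le\int(w'^2/w)\,b_{n+2,M}.$$
Also $|y\,\Delta w_{M+1}|\le\int|w'|\,b_{n+3,M+2}$. Summing over $M$ and using (11), we obtain
$$\int w''\kappa\le\int\frac{w'^2}w+\int|w'|+4n_0\int w,\tag{12}$$
where
$$\kappa(p)=\sum_{M=0}^n b_{n+4,M+2}(p)\,\frac{\mathbb E_My^2}{(n+3)(n+4)}\in[0,1].$$

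*Step 4: small waste forces a switch.* Let $\eta\in(0,1/2)$ be a small constant, chosen below. Put $c=\eta^3/2$ and $\epsilon=\eta/\sqrt{n_0}$. Suppose, for a contradiction, that
$$\mathbb P[W_P(C)\ge\eta\epsilon]<\eta\qquad\text{for every bimodal }P.\tag{13}$$
By (6), $\mathbb P[|V-\tau|\ge\epsilon/2]\le2/(n\epsilon^2)\le\eta$. So with probability at least $1-2\eta$, both $W_P(C)<\eta\epsilon$ and $|V-\tau|<\epsilon/2$. Consider this event under $P_{p,h}$ with $p\in[\alpha/2,1/2]$. For small $\eta$ we have $V>p$, so $C$ meets the left cluster.

Suppose $p\le\alpha-\epsilon$. If $C$ also met the right cluster, it would be longer than the entire left cluster. This would give $W_P(C)\ge1-p-V>\epsilon/2$. Hence $\nu(C)=0$.

Suppose $p\ge\alpha+\epsilon$. Then $V>1-p$, so $C$ meets both clusters. Shift $C$ to the right by the width of the right cluster, so that it covers that whole cluster. The left mass lost is at most the largest right scale divided by the smallest left scale, which tends to zero as $h\to\infty$. Hence $p(1-\nu(C))\le\eta\epsilon+o(1)$, and $\nu(C)\ge1-\eta-o(1)$.

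Let $R=\tau+y/(M+1)\in[0,1]$ be the fraction of right cells covered. As $h\to\infty$,
$$\mathbb E\,\nu(C)\to\sum_Mb_{n,M}(p)\,\mathbb E_MR.$$
This limit is at most $2\eta$ in the first case and at least $1-3\eta$ in the second.

Now $y^2=(M+1)^2(R-\tau)^2$. Uniformly in $p\in[\alpha/2,1/2]$, we have $\mathbb E|M/n-p|=O(n^{-1/2})$ and $\sum_M|b_{n+4,M+2}(p)-b_{n,M}(p)|=O(n^{-1/2})$. Therefore
$$\kappa(p)=O\big(\eta+|p-\alpha|+n^{-1/2}\big)+\begin{cases}\alpha^2\tau^2,&p\le\alpha-\epsilon,\\ \alpha^4,&p\ge\alpha+\epsilon.\end{cases}\tag{14}$$
The implied constant depends only on $\alpha$.

*Step 5: the test function.* Fix a smooth $g:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<\beta\le1/4$, let
$$\omega(t)=g(\beta^2t)^2\,\big(1+\beta t\,g(t)\big).$$
Then $\int\omega'^2/\omega=4\int((\sqrt\omega)')^2=O(\beta^2)$. Also $\omega''=0$ on $[-1,1]$, and
$$\int_{-\infty}^{-1}\omega''=\beta=-\int_1^\infty\omega''.$$

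Apply (12) to $w(p)=\omega((p-\alpha)/\epsilon)$, whose support lies in $[\alpha/2,1/2]$ when $\eta$ is small relative to $\beta$. Multiplying by $\epsilon$ gives
$$\int\omega''(t)\,\kappa(\alpha+\epsilon t)\,dt\le\int\frac{\omega'^2}\omega+\epsilon\int|\omega'|+4n_0\epsilon^2\int\omega .$$
Use (14), together with $n_0\epsilon^2=\eta^2$, $\epsilon\le\eta$ and $n^{-1/2}\le\eta$. Since $\tau^2-\alpha^2=1-2\alpha$, we obtain
$$\beta\,\alpha^2(1-2\alpha)\le O(\beta^2)+O_{\alpha,\beta}(\eta).$$
This is false if we choose first $\beta$ and then $\eta$ small enough, depending only on $\alpha$. So (13) fails. As $c\le\eta^2$, part (a) follows. ∎

### A.4 Proof of Proposition 5.1

Treat $\theta$ as one more uniform observation, and sort all $n+1$ uniforms as $\xi_1<\dots<\xi_{n+1}$. The rank of $\theta$ is uniform and independent of these sorted values.

The interval fails to contain $[1,G]$ only if $U<G$ or $L>1$. By (Count), the first event requires $\theta$ to have rank $l+k$ for some $1\le l\le r$. The second requires rank $l$ for some such $l$.

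Fix $l$, and put $a=\xi_{<l}$ and $b=G+\xi_{>l+k}$.

- At rank $l+k$, the sample is $(a,x,b)$ with $x=(\xi_l,\dots,\xi_{l+k-1})$.
- At rank $l$, it is $(a,x',b)$ with $x'=G+(\xi_{l+1},\dots,\xi_{l+k})$.

In $x'$, replace the $k-1$ points between $\xi_l$ and $\xi_{l+k}$ by a conditionally independent copy. This preserves both sample laws and gives $(a,x,x',b)$ a joint density.

We may therefore apply $A_l=B_l$ and (10) alternately along the increasing sequence $(x,x')$. Almost surely,
$$\mathbb P[U\ge G\mid a,x,b]\ \ge\ A_l(a,x,x'_1,b)\ \ge\ B_l(a,x_k,x',b)\ \ge\ \mathbb P[L>1\mid a,x',b].$$
So the two failure probabilities associated with $l$ sum to at most one. Each rank has probability $1/(n+1)$, so the total failure probability is at most $r/(n+1)$. ∎
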